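# Time and Frequency Domain Inequalities Are as Hard as Sparse Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A basic design problem is to find a finite impulse response which lies in a given envelope and has gain at most one at every frequency. Every system of integer linear inequalities on a cube is reduced to this problem in nearly linear time. A converse is proved for data of logarithmic bit length and inverse polynomial accuracy. In that regime the two problems have the same complexity exponent, as does uniform approximation by cosines with prescribed frequencies. The hardness direction also holds for filters of unrestricted order.

## 1. Introduction

Specifications for filters and control systems usually restrict a response in both time and frequency. The simplest such problem asks for a real vector $h=(h_0,\dots,h_n)$ satisfying

$$h_t^-\le h_t\le h_t^+,\qquad t=0,\dots,n, \tag{1}$$

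and

$$|H(e^{i\alpha})|\le 1\quad\text{for all }\alpha\in[0,\pi],\qquad H(w)\triangleq\sum_t h_tw^t. \tag{2}$$

Mayne and Polak [1] showed that, under nondegeneracy assumptions, a combination of conventional and infinite dimensional inequalities can be solved at a quadratic rate by a sequence of finite programs. A rate of convergence leaves open how the total work grows with $n$. The continuum in (2) might make the problem more expensive than a finite system of the same size. Alternatively, its Fourier structure might make it far cheaper. We show that, at the level of exponents and for polynomial accuracy, neither happens.

The finite problem used for comparison is

$$Ax\le b,\qquad x\in[-1,1]^d, \tag{3}$$

where $A$ and $b$ have integer entries of modulus at most $U\ge2$. Its *size* $N$ is the total number of rows, columns and nonzero entries of $A$. The size of (1), (2) is $n$.

An *$\varepsilon$-solution* of (3) is a point of the cube with $Ax\le b+\varepsilon\mathbf 1$. An $\varepsilon$-solution of (1), (2) satisfies (1) and $|H|\le1+\varepsilon$. To *solve to accuracy $\varepsilon$* is to return an $\varepsilon$-solution or to report correctly that no exact solution exists.

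The *exponent* of a problem is the infimum of the numbers $a\ge1$ with the following property. For every $c$, instances of size $N$ whose data are binary numbers of at most $c\log N$ digits can be solved deterministically to accuracy $N^{-c}$ in $O(N^a)$ operations. One may count either bit operations or arithmetic operations, including comparison and rounding.

**Theorem 1.1.** *The following problems have the same exponent:*

*(a) the linear inequalities (3);*

*(b) the design problem (1), (2);*

*(c) the special case of (b) in which the bounds are symmetric under $t\mapsto n-t$ and each interval in (1) is either a point or $[-1,1]$;*

*(d) the system (3) together with (2), where $h$ consists of the first $n+1$ coordinates of $x$.*

*If $H$ in (b) may have arbitrary order, with (1) imposed on its first $n+1$ coefficients, the exponent is at least as large.*

Problem (c) amounts to uniform approximation of a cosine polynomial by cosines with a prescribed set of frequencies. A subquadratic algorithm even for this problem would therefore give one for all sparse linear inequalities in the same regime. In the other direction, the common exponent is at most $2.38$ in arithmetic operations (§5). The reduction from (a) to (b) is also exact, with no restriction on $U$: every polytope (3) is a linear image of the solution set of a design problem of nearly the same size (Theorem 3.1).

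Linear programming has long been used for filter design [2], and the free order problem with time domain constraints was studied in [3,4]. Structured interior point methods for inequalities on the circle are developed in [5]. The sum-of-squares algorithms of [6,7], specialized to one variable, give bounds of about $n^{2.87}$. The closest hardness results concern other problems: two-commodity flow [8,9], three-way transportation [10] and structured linear equations [11]. I know of no earlier nearly linear reduction of linear programming to (1), (2).

Several tools are borrowed. Reduction to three-term equations is standard [8,9], as are permutation networks [12] and the use of the fast Fourier transform as a sparse system of constraints [13]. The Appendix adapts the folding construction of Ben-Tal and Nemirovski [14] and the product construction of Bogomolov et al. [15]. The iteration in §5 follows the principle of iterative refinement, as in [16]. The main new step is Proposition 3.1, which makes the constant bound (2) enforce an arbitrary convolution.

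In §2 we put (3) in convolution form. We embed this form in fixed order designs in §3 and in free order designs in §4. The converse is proved in §5.

We write $\|\cdot\|$ for the supremum norm on the circle and $|\cdot|_1$, $|\cdot|_\infty$ for vector norms. Trigonometric polynomials are identified with Laurent polynomials in $w=e^{i\alpha}$. In §§2–4, "poly" means $(NU/\varepsilon)^{O(1)}$ and $\tilde O(N)$ means $N\log^{O(1)}(NU/\varepsilon)$, with $\varepsilon$ omitted from constructions that do not depend on it. All data constructed there are binary numbers with $O(\log \mathrm{poly})$ digits.

## 2. A Convolution Form for Linear Inequalities

A *stencil system* in $q=(q_0,\dots,q_{m-1})$ is a set of equations

$$\sum_{j=0}^{m-1}a_{ij}\,q_{p-j}=0,\qquad p\in R_i,\quad i=0,\dots,\sigma-1. \tag{4}$$

Here the $a_{ij}$ are integers, not all zero, $R_i\subset\{0,\dots,m-1\}$, and $q_p=0$ for $p<0$. Thus each equation is a translate of one of $\sigma$ fixed *stencils*. The *residual* of $q$ is the largest modulus of a left hand side.

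**Lemma 2.1.** *Let $N_1=N\log_2U$. From $A$ one can construct, in time $\tilde O(N)$, a stencil system with $m=O(N_1\log N_1)$ and $\sigma=O(\log N_1)$, and a power of two $V$ with $U\le V\le(NU)^{O(1)}$, such that:*

*(i) Each stencil has at most three nonzero coefficients, all equal to $\pm1$.*

*(ii) For each $x\in\mathbb R^d$ there is exactly one solution $q(x)$ whose first $d$ coordinates are $x$. Its next coordinates are $Ax$, and $|q(x)|_\infty\le V|x|_\infty$.*

*(iii) If $q$ begins with $x$ and has residual $\rho$, then $|q-q(x)|_\infty\le V\rho$.*

*Proof.* Compute $Ax$ by a program of $O(N_1)$ instructions of the forms $y=0$ and $y=y'\pm y''$. Each product $A_{ij}x_j$ is formed by doubling and adding, and each row is then summed. Values, and errors made in the instructions, are amplified by at most $(NU)^{O(1)}$.

Make a list of *slots*, each holding a copy of one program variable. The first slots hold $x$ and the next hold $Ax$. Each addition or subtraction receives three consecutive slots, ordered so that its equation is $q_p+q_{p+1}-q_{p+2}=0$. Each zero instruction receives one slot, with equation $q_p=0$. Add zero instructions until the number of slots is $M=2^\lambda\ge4$. Let $\pi$ permute cyclically the slots belonging to each variable. It remains to impose $q_k=q_{\pi(k)}$.

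By the theorem of Beneš and Waksman [12], every permutation of $\{0,\dots,M-1\}$ factors as $\pi_{2\lambda-1}\circ\dots\circ\pi_1$, where $\pi_j$ changes at most one binary digit, in a position depending only on $j$. The factors can be found in $O(M\lambda)$ steps. Put $m=(2\lambda-1)M$ and impose

$$q_{(j-1)M+k}=q_{(jM+\pi_j(k))\bmod m},\qquad 1\le j\le2\lambda-1,\quad 0\le k<M.$$

For each $j$ the difference of the two indices takes at most three values, so there are $O(\lambda)$ stencils in all.

These equations divide the coordinates into cycles, one for each program variable, and make $q$ constant on each cycle. This proves (i) and (ii). If the residual is $\rho$, two copies of a variable differ by at most $m\rho$. Every instruction then holds to within $O(m\rho)$, which gives (iii). □

Any stencil system can be packed into one convolution. Let $J$ be the least power of two with $J\ge3m\sigma$. Put $e_{3mi+j}=a_{ij}$, let all other entries of $e$ be zero, and let $R=\{3mi+p:\ p\in R_i\}$. Then $R\subset[0,J-2m)$, and (4) reads

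$$(e*q)_r\triangleq\sum_p e_{r-p}q_p=0,\qquad r\in R. \tag{5}$$

Because of the gaps between the stencils, the sums in (5) are unchanged if $q$ is extended arbitrarily to the indices $m,\dots,2m-1$.

For the system of Lemma 2.1, let $\theta$ be the largest power of two not exceeding $1/(10mV)$. Define a box $B=\prod_pB_p$ by taking $B_p=\theta[-1,1]$ for the coordinates holding $x$, $B_p=\theta[-V,b_i]$ for the coordinate holding $(Ax)_i$ in (ii), and $B_p=\theta[-V,V]$ otherwise. Lemma 2.1 immediately yields the following.

**Corollary 2.1.** *Every $q\in B$ has $|q|_1\le1/10$. The solutions of (5) in $B$ are exactly the vectors $\theta q(x)$, where $x$ solves (3). If $q\in B$ has residual $\rho$, then $(q_0,\dots,q_{d-1})/\theta$ is a $(V\rho/\theta)$-solution of (3).*

We shall also use the fast Fourier transform of length $G$, a power of two. It has $\log_2G$ stages. Each real variable in it is a combination of at most three variables of the preceding stage, with coefficients of modulus at most one. Hence values and errors are amplified by at most $G^{O(1)}$. Truncating the coefficients to $\beta$ bits changes the transform by at most $2^{-\beta}G^{O(1)}$ in norm.

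## 3. A Universal Design Problem

Let (5) come from any stencil system. Put $K=4J$, let $\eta$ be the power of two with $1/8<\eta|e|_1\le1/4$, and define

$$D(\alpha)\triangleq\cos K\alpha+\eta\sum_{j=0}^{J-1}e_j\cos\big(2(J-j)\alpha\big),\qquad P(w)\triangleq2w^KD. \tag{6}$$

The function $D$ is even, has period $\pi$, and satisfies $|D|\le5/4$, $|D'|\le2K$ and $|D''|\le2K^2$. Although $e$ is arbitrary, all the zeros of $D$ are real.

**Lemma 3.1.** *The polynomial $P$ has degree $2K$ and has $2K$ simple zeros $w_k=e^{i\alpha_k}$ on the unit circle. Moreover, $|D'|\ge K/2$ wherever $|D|\le1/4$.*

*Proof.* The sign of $D(k\pi/K)$ is $(-1)^k$, which gives $2K$ distinct zeros. If $|D|\le1/4$, then $|\cos K\alpha|\le1/2$, so $|D'|\ge\sqrt3K/2-K/8\ge K/2$. □

Put $n=2(2K+2m-1)$. For $q\in\mathbb R^m$ define

$$Q_q(\alpha)\triangleq2\sum_{p=0}^{m-1}q_p\cos\big((2m-1-2p)\alpha\big),\qquad H_q\triangleq w^{n/2}\Big(1-\tfrac12D^2(1+Q_q)\Big). \tag{7}$$

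Let $h(q)$ be the coefficient vector of the polynomial $H_q$. It is *symmetric*, meaning that $h_t=h_{n-t}$. The frequencies of $D^2$ are even, those of $Q_q$ are odd, and $n/2$ is odd. Consequently the coefficients $h_t(q)$ with odd $t$ do not depend on $q$.

Fixing these coefficients forces every symmetric solution of (2) to have the form (7), and it does so stably.

**Proposition 3.1.**

*(i) For all $q$,*

$$h_{2p}(q)=-\tfrac18q_p\quad(0\le p<m),\qquad h_{2J+2r}(q)=-\tfrac\eta4(e*q)_r\quad(r\in R). \tag{8}$$

*If $\|Q_q\|\le1$, then $\|H_q\|\le1$.*

*(ii) Let $h$ be symmetric, with $h_t=h_t(0)$ for odd $t$ and $\|H\|\le1+\varepsilon$, where $0\le\varepsilon\le1$. Put $q_p=-8h_{2p}$ for $p<m$. Then*

$$|h-h(q)|_\infty\le304\sqrt\varepsilon.$$

*(iii) In (ii), let $s=(\varepsilon+304(n+1)\sqrt\varepsilon)^{1/3}$. If $0<s\le1/8$, then $\|Q_q\|\le1+4s$.*

*Proof.* (i) Let $E(w)=\sum e_jw^j$, and extend $q$ by $q_{2m-1-p}=q_p$. From (6),

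$$P=1+\eta w^{2J}E(w^2)+O(w^{4J}).$$

The even powers of $w$ in $H_q$ therefore make up

$$-\tfrac18P^2w^{2m-1}Q_q=-\tfrac18\Big(1+2\eta w^{2J}E(w^2)+O(w^{4J})\Big)\sum_{p=0}^{2m-1}q_pw^{2p}.$$

Since $J\ge3m$ and $r<J$, this gives (8). If $\|Q_q\|\le1$, then $0\le D^2(1+Q_q)\le4$, so $\|H_q\|\le1$.

(ii) Write $w^{-n/2}H=1-\frac12(D^2+X)$. Here $X$ is a cosine polynomial with odd frequencies, of degree at most $n/2\le3K$. The bound on $H$ gives $D^2+X\ge-2\varepsilon$. Replacing $\alpha$ by $\alpha+\pi$ changes the sign of $X$ only, so

$$|X|\le D^2+2\varepsilon. \tag{9}$$

Thus $\|X\|\le4$, and Bernstein's inequality gives $\|X''\|\le36K^2$. Taylor's formula at $\alpha_k$, together with (9), gives $\tau|X'(\alpha_k)|\le4\varepsilon+22K^2\tau^2$ for every $\tau>0$. Take $\tau=\sqrt\varepsilon/K$, or let $\tau\to0$ if $\varepsilon=0$. We obtain

$$|X(\alpha_k)|\le2\varepsilon,\qquad |X'(\alpha_k)|\le26K\sqrt\varepsilon. \tag{10}$$

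Consider the rational function $f=X/D^2$ of $w$. By Lemma 3.1 it has a Laurent expansion $\sum f_tw^t$ on $0<|w|<1$. The coefficient $f_t$ vanishes if $t$ is even or $t<1-2m$. Since $f(1/w)=f(w)$, the expansion on $|w|>1$ is $\sum f_{-t}w^t$. Hence $f_{-t}-f_t$ is the sum of the residues of $fw^{-t-1}dw$ on the unit circle.

With $g=Xe^{-it\alpha}$, the residue at $\alpha_k$ is

$$i\,\frac{g'-gD''/D'}{(D')^2}.$$

For $1\le t\le2K$, (10) and Lemma 3.1 bound its modulus by

$$\frac4{K^2}\big(26K\sqrt\varepsilon+4K\varepsilon+8K\varepsilon\big)\le\frac{152\sqrt\varepsilon}K.$$

Summing over the $2K$ zeros gives $|f_t-f_{-t}|\le304\sqrt\varepsilon$ for these $t$.

Let $Q=\sum_t f_{-|t|}w^t$. This is a cosine polynomial with odd frequencies at most $2m-1$, so $Q=Q_{q'}$ for some $q'$. On $0<|w|<1$,

$$X-D^2Q=D^2\sum_{t\ge1}(f_t-f_{-t})w^t. \tag{11}$$

The coefficients of $D^2$ have absolute sum less than two. The nonpositive powers in (11) involve only $t\le2K$, so their coefficients have modulus at most $608\sqrt\varepsilon$. The left side is invariant under $w\mapsto1/w$, so the same bound holds for all its coefficients. Thus $|h-h(q')|_\infty\le304\sqrt\varepsilon$.

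Finally, (11) contains no power $w^j$ with $j\le-2K$. Therefore $h_t=h_t(q')$ for $t\le2m-1$, and (8) gives $q'=q$.

(iii) By (ii), $\|H_q\|\le1+s^3$. The argument for (9) gives $D^2(|Q_q|-1)\le2s^3$. Hence $|Q_q|\le1+2s$ wherever $|D|\ge s$. By Lemma 3.1, every point is within $2s/K$ of such a point. Bernstein's inequality and $K\ge12m$ now give

$$\|Q_q\|\le1+2s+s\|Q_q\|,$$

and the result follows. □

**Theorem 3.1.** *From any system (3) one can construct, in time $\tilde O(N)$, an instance of (1), (2) with symmetric bounds and $n=O(N_1\log^2N_1)$, where $N_1=N\log_2U$, together with a linear map $\Pi$, such that:*

*(i) $\Pi$ maps the solution set of (1), (2) onto that of (3), and is a bijection on the symmetric solutions.*

*(ii) For $0\le\varepsilon\le1$, $\Pi$ maps every $\varepsilon$-solution of (1), (2) to an $(NU)^{O(1)}\sqrt\varepsilon$-solution of (3).*

*Proof.* Use the stencil system of Lemma 2.1. Impose

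$$h_t=h_t(0)\quad(t\text{ odd}),\qquad -8h_{2p}\in B_p\quad(p<m),\qquad h_{2J+2r}=0\quad(r\in R), \tag{12}$$

and the mirror images of these conditions. Give all other coefficients the interval $[-1,1]$, which is implied by (2). The values $h_t(0)$ are found by squaring $D$, which has $O(\log N_1)$ terms. Define

$$\Pi(h)_p=-4(h_{2p}+h_{n-2p})/\theta,\qquad p<d.$$

If $x$ solves (3), then $q=\theta q(x)$ lies in $B$, satisfies (5), and has $\|Q_q\|\le1/5$. By Proposition 3.1(i), $h(q)$ solves the design problem, and $\Pi(h(q))=x$.

Conversely, let $h$ be an $\varepsilon$-solution. Replacing $h_t$ by $(h_t+h_{n-t})/2$ replaces $w^{-n/2}H$ by its real part on the circle. This preserves the bounds (1) and $\Pi(h)$, and does not increase $\|H\|$. We may therefore assume that $h$ is symmetric. By Proposition 3.1(ii), (8) and (12), the vector with coordinates $q_p=-8h_{2p}$ lies in $B$ and has residual at most $1216\sqrt\varepsilon/\eta$. Corollary 2.1 gives (ii). When $\varepsilon=0$, we have $h=h(q)$ and $q=\theta q(\Pi(h))$, which completes (i). □

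For every symmetric solution of these instances, $|H|$ equals one precisely at the zeros of $D$, and its second derivative is negative there. Thus the active maximizers, which the method of [1] tracks, are finite in number, nondegenerate and the same for all such solutions. The hardness persists even when they are known in advance.

We next remove the inequalities from (1).

**Theorem 3.2.** *Given (3) and $\varepsilon\in(0,1)$, one can construct in time $\tilde O(N)$ an instance of problem (c) of Theorem 1.1 and a number $\varepsilon'\ge1/\mathrm{poly}$ with the following properties. The instance is feasible if (3) is feasible. Any $\varepsilon'$-solution of it yields an $\varepsilon$-solution of (3) in time $\tilde O(N)$.*

*Proof.* Let $V_0$ be the least power of two with $V_0\ge2NU$, and put

$$y(x)=\big(x,\ \mathbf 1+(Ax-b)/V_0\big)=(y_1,\dots,y_g).$$

Then $x\in\mathbb R^d$ solves (3) if and only if $|y(x)|_\infty\le1$. Choose a power of two $\xi$, with $1/\mathrm{poly}\le\xi\le1/8$, so small that $|y(x)|_\infty\le1+12\xi$ makes the projection of $x$ onto the cube an $\varepsilon$-solution.

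Let $G$ be the least power of two exceeding $4g$. Extend $y$ to the integers modulo $G$ by $y_{-k}=y_k$ and $y_{k+G/2}=-y_k$, with zeros elsewhere. Define

$$Y_x(\alpha)=\sum_{k\bmod G}y_k\,\Phi(\alpha-2\pi k/G),\qquad \Phi(\alpha)=\frac1G\sum_{|t|<G}\Big(1-\frac{|t|}G\Big)e^{it\alpha}.$$

These translates of the Fejér kernel $\Phi$ are nonnegative and sum to one, and $\Phi(0)=1$. Hence $\|Y_x\|=|y(x)|_\infty$. Also, $Y_x$ is a cosine polynomial with odd frequencies less than $G$.

Use a fast Fourier transform with rounded coefficients to compute, from $x$, the coefficients at $w^{G-1},w^{G-3},\dots,w$ of $(1-2\xi)Y_x$. Round finely enough that the resulting cosine polynomial has error at most $\xi\|Y_x\|$. After clearing denominators, this computation is a system $A'z=b'$ of size $O(N\log N)$ with entries bounded by poly. Order its unknowns so that $x$ comes first and the $G/2$ outputs are consecutive, in the order above. For each $x$ it has a unique solution, of norm at most $\mathrm{poly}\cdot\max(1,\|Y_x\|)$. Errors in its equations are amplified by at most poly.

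Apply Lemma 2.1 to $A'$. Append $G/2$ coordinates to $q$, and require them to equal $\Lambda$ times the coordinates holding the outputs, where $\Lambda$ is a power of two. This takes one more stencil. The appended coordinates are the coefficients of $Q_q$ at $w^{G-1},\dots,w$.

Let $q[x]$ be the unique solution of the enlarged system which begins with $x/\Lambda$ and has $b'/\Lambda$ in the coordinates holding $A'z$. Its appended coordinates are the computed coefficients, and all its other coordinates carry the factor $1/\Lambda$. For a sufficiently large $\Lambda\le\mathrm{poly}$ we therefore have

$$\|Q_{q[x]}-(1-2\xi)Y_x\|\le2\xi\max(1,\|Y_x\|)\quad\text{for all }x\in\mathbb R^d. \tag{13}$$

Form (5)–(7) for the enlarged system. Impose the first and third conditions of (12). In place of the second, fix $-8h_{2p}$ at the appropriate entry of $b'/\Lambda$ for each coordinate $p$ holding $A'z$. Impose the mirror images, and give all remaining coefficients the interval $[-1,1]$.

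If $x$ solves (3), then (13) gives $\|Q_{q[x]}\|\le1$, so $h(q[x])$ is feasible.

Conversely, symmetrize an $\varepsilon'$-solution, put $q_p=-8h_{2p}$, and let $x=\Lambda(q_0,\dots,q_{d-1})$. As in Theorem 3.1, $q$ has residual at most $1216\sqrt{\varepsilon'}/\eta$. Lemma 2.1(iii) and the error bound for $A'z=b'$ give $|q-q[x]|_\infty\le\mathrm{poly}\cdot\sqrt{\varepsilon'}$. By Proposition 3.1(iii), a sufficiently small $\varepsilon'\ge1/\mathrm{poly}$ then ensures $\|Q_{q[x]}\|\le1+2\xi$. From (13),

$$|y(x)|_\infty=\|Y_x\|\le\frac{1+2\xi}{1-4\xi}\le1+12\xi.$$

The projection of $x$ onto the cube is the required $\varepsilon$-solution. □

## 4. Designs of Unrestricted Order

In control problems the order of $H$ is often free. For example, if the plant is a unit delay, the complementary sensitivity functions achieved by stabilizing controllers are the functions $wH(w)$ with $H$ stable. The argument of §3 used the bound on the degree, so a different one is needed. We place a positive measure on the zeros of $D$ and encode $q$ in its moments. A solution of the free order problem is represented by its first $n+1$ coefficients.

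**Theorem 4.1.** *Given (3) and $\varepsilon\in(0,1)$, one can construct in time $\tilde O(N)$ bounds (1), with $n=\tilde O(N)$, and a number $\varepsilon'\ge1/\mathrm{poly}$ such that:*

*(i) If (3) is feasible, there is a real rational function $H$, without poles in the closed unit disc, with $\|H\|<1$ and Taylor coefficients satisfying (1).*

*(ii) Let $H$ be any function analytic in the open disc, with $|H|\le1+\varepsilon'$ and real Taylor coefficients satisfying (1). Then an $\varepsilon$-solution of (3) can be computed from $h_0,\dots,h_n$ in time $\tilde O(N)$.*

*Proof.* Use the system of Lemma 2.1 and the polynomials (6), and now take $n=2K$. Let $\mu_0$ put mass $1/(2K)$ at each zero of $D$. Its moments $c_t^0=\int\cos t\alpha\,d\mu_0$ vanish for odd $t$ and satisfy

$$2K\sum_{t\ge1}c_t^0w^t=-wP'(w)/P(w).$$

The polynomial $P-1$ has $O(\log N_1)$ terms, all of degree at least $K/2$. Thus four terms of the geometric series for $1/P$ give the moments through order $2K$ exactly, as binary numbers of the required length.

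For $1\le t\le n$, define intervals $C_t$ as follows:

- $C_t=\{c_t^0\}$ for even $t$;
- $C_{2J+1+2p}=B_p$ for $0\le p<m$;
- $C_t=\{0\}$ for all other odd $t<K$, and for $t=K+2r+1$ with $r\in R$;
- $C_t=[-1,1]$ otherwise.

Let $\delta$ be a power of two with $\gamma\triangleq2n\delta\le1$. The bounds (1) are

$$h_0=1-\delta,\qquad \operatorname{dist}\big(-h_t/(2\delta),\,C_t\big)\le\gamma\quad(1\le t\le n). \tag{14}$$

Put $\varepsilon'=\delta^2$.

For any measure $\mu$ with cosine moments $c_t=c_{-t}$, and any $r\in R$,

$$\int2D\cos((2r+1)\alpha)\,d\mu=c_{K+2r+1}+c_{K-2r-1}+\eta\sum_je_j\big(c_{2J+1+2(r-j)}+c_{2J-1-2(r+j)}\big). \tag{15}$$

Suppose that $c_{2J+1+2p}=q_p$ for $0\le p<m$, and that the other odd moments of order less than $K$ vanish. The second term on the right then vanishes, because $K-2r-1=2J+1+2(J-r-1)$ and $J-r-1\ge m$. The last terms vanish because their indices have modulus less than $2J$. So (15) equals

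$$c_{K+2r+1}+\eta(e*q)_r. \tag{16}$$

(i) Let $q\in B$ solve (5). By the invertibility of the Vandermonde matrix, there is a complex measure $\mu_1$ on the $2K$ zeros such that, for $-K<t\le K$, the moment $\int w^td\mu_1$ equals $q_p$ if $|t|=2J+1+2p$ with $0\le p<m$, and equals zero otherwise.

We bound its masses using the Lagrange polynomials

$$\ell_k(w)=\frac{P(w)}{(w-w_k)P'(w_k)}.$$

The coefficients of $P$ have absolute sum at most $5/2$, and $|P'(w_k)|\ge K$. Synthetic division shows that each coefficient of $\ell_k$ has modulus at most $5/(2K)$. Hence

$$|\mu_1(\{w_k\})|=\Big|\int w^{1-K}\ell_k\,d\mu_1\Big|\le\frac5{2K}\cdot2|q|_1\le\frac1{2K}.$$

Conjugation, reflection, and translation by $\pi$ combined with a change of sign all preserve this bound and the moments with $|t|<K$. Averaging over these operations, we may assume that $\mu_1$ is real and even and that all its even moments vanish.

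Then $\mu=\mu_0+\mu_1$ is an even probability measure on the zeros of $D$. By (15), (16) and (5), its moments satisfy $c_{K+2r+1}=0$ for $r\in R$. Thus $c_t\in C_t$ for $1\le t\le n$. Put $\kappa=(1-\delta)/(1+\delta)$ and

$$H(w)=1-\delta\int\frac{1+\kappa we^{-i\alpha}}{1-\kappa we^{-i\alpha}}\,d\mu(\alpha)=1-\delta-2\delta\sum_{t\ge1}\kappa^tc_tw^t.$$

For $|w|\le1$ the integrand lies in the disc with diameter $[\delta,1/\delta]$, so $|H|\le1-\delta^2$. Since $1-\kappa^t\le\gamma$ for $t\le n$, (14) holds.

(ii) Use the boundary values of $H$ to define the nonnegative measure

$$d\mu=\delta^{-1}\operatorname{Re}(1+\delta^2-H)\,\frac{d\alpha}{2\pi}.$$

It has mass $1+\delta$ and moments $c_t=-h_t/(2\delta)$ for $t\ge1$. Its even moments through order $2K$ are within $\gamma$ of those of $\mu_0$, and $\int D^2d\mu_0=0$. Therefore $\int D^2d\mu\le2\gamma$. By the Cauchy–Schwarz inequality, (15) has modulus at most $4\sqrt\gamma$.

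Let $q_p$ be the point of $B_p$ nearest to $c_{2J+1+2p}$. Replacing each moment in (15) by the nearest point of its interval changes (15) by at most $3\gamma$, and by (16) turns it into $\eta(e*q)_r$. So $q\in B$ has residual at most $7\sqrt\gamma/\eta$. Corollary 2.1 gives the result for a sufficiently small $\delta\ge1/\mathrm{poly}$. □

## 5. An Implementable Reduction to Linear Inequalities

We now consider problem (d) of Theorem 1.1. Fix $c$, and suppose that $U\le N^c$ and $\varepsilon=N^{-c}$. Write $H^x$ for the polynomial determined by $x$, and let

$$\psi(x)\triangleq\max\Big\{\max_j(Ax-b)_j,\ \|H^x\|^2-1\Big\}.$$

Let $\rho$ be the largest power of two not exceeding $\varepsilon/3$. Let $\mathcal L$ consist of $0$ and the numbers $\pm2^j$, $\pm i2^j$ with $\rho\le2^j\le2N$. For $x,x'$ in the cube, put $\Delta=H^{x'}-H^x$ and

$$\phi_\lambda(x,x',\alpha)\triangleq|H^x|^2-1+2\operatorname{Re}\big(\overline{H^x}\Delta\big)+2\operatorname{Re}(\bar\lambda\Delta)-|\lambda|^2. \tag{17}$$

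This is affine in $x'$. For $\lambda=0$ it is the linearization used in Newton's method. The other values of $\lambda$ recover the omitted term $|\Delta|^2$ to within a constant factor, apart from an error of at most $\rho$.

**Algorithm 1.**

*Data:* $A$, $b$, $\rho$, and $I=\lceil\log_{4/3}(N^c/\rho)\rceil$.

*Step 0:* Set $x=0$ and $j=0$.

*Step 1:* Either find $x'$ in the cube such that

$$Ax'\le b+\rho\mathbf 1,\qquad \phi_\lambda(x,x',\alpha)\le\rho\quad\text{for all }\lambda\in\mathcal L\text{ and all }\alpha, \tag{18}$$

or establish that the original problem is infeasible and stop.

*Step 2:* Replace $x$ by $x+(x'-x)/4$ and $j$ by $j+1$. If $j=I$, return $x$. Otherwise go to Step 1. □

**Lemma 5.1.** *If Algorithm 1 returns $x$, then $\psi(x)\le\varepsilon$.*

*Proof.* Fix $\alpha$ and let $a=\max(|\operatorname{Re}\Delta|,|\operatorname{Im}\Delta|)\le2N$. If $a\ge\rho$, choose $\lambda\in\mathcal L$ in the direction of the larger component, with $a/2<|\lambda|\le a$. Then

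$$2\operatorname{Re}(\bar\lambda\Delta)-|\lambda|^2=a^2-(a-|\lambda|)^2\ge\tfrac14|\Delta|^2.$$

If $a<\rho$, take $\lambda=0$ and note that $|\Delta|^2/4\le\rho$. In both cases (18) gives

$$|H^x|^2-1+2\operatorname{Re}\big(\overline{H^x}\Delta\big)+\tfrac14|\Delta|^2\le2\rho.$$

Consequently

$$|H^x+\Delta/4|^2-1\le\tfrac34\big(|H^x|^2-1\big)+\rho/2.$$

The corresponding estimate holds for the entries of $Ax-b$. Each iteration therefore replaces $\psi$ by at most $3\psi/4+\rho/2$. Since $\psi(0)\le N^c$, the final value is at most $3\rho$. □

It remains to perform Step 1 by a finite computation of almost linear size.

**Theorem 5.1.** *Fix $c,\delta>0$. Problem (d), with $U\le N^c$, can be solved to accuracy $N^{-c}$ by solving $O(\log N)$ systems of the form (3), with $O(N^{1+\delta})$ additional operations. Each system has size $O(N^{1+\delta})$, and its entries and the inverse of its required accuracy are $N^{O(1)}$. The constants depend on $c$ and $\delta$.*

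*Proof.* For fixed $x$, each $\phi_\lambda$ is a real trigonometric polynomial of degree at most $N$, bounded by $O(N^2)$ for $x'$ in the cube. Let $G$ be the least power of two with $G\ge\pi N^{1+\delta/2}$. Cover the circle by the arcs

$$\alpha=(2g+t)\pi/G,\qquad -1\le t\le1,\quad 0\le g<G.$$

Let $T_{g\lambda}(t)$ be the Taylor polynomial of degree $k$ of $\phi_\lambda$ on arc $g$. By Bernstein's inequality its error is $O(N^{2-\delta(k+1)/2})$. For a constant $k=k(c,\delta)$ this is at most $\rho/4$. Put $p_{g\lambda}=\rho/4-T_{g\lambda}$.

The Taylor coefficients of $H^{x'}$ on all arcs are given by $k+1$ Fourier transforms of length $G$. Those of $H^x$ are computed numerically in the same way. By (17), the coefficients of all the $p_{g\lambda}$ are thus the outputs of an affine program in $x'$ with $O(G\log N)$ instructions. Its values and its amplification of errors are $N^{O(1)}$.

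Let $\zeta=N^{-c'}$, rounded down to a power of two, where $c'$ will be chosen below. Form the linear system consisting of:

1. the inequalities $Ax'\le b$;
2. the equations of this program, each required to hold within $\zeta$, with coefficients rounded so finely that the exact values of the variables satisfy them;
3. for each $g$ and $\lambda$, the inequalities stating that $S$ has nonnegative coefficients and that every coefficient of
$$p_{g\lambda}(u_0-v_0)-S-\sum_iW_iF_i$$
has modulus at most $\zeta$.

In item 3, the $F_i$ are the polynomials of Proposition A1 in the Appendix, and $S$ and the $W_i$ are unknown polynomials of degree at most $2k$, separate for each pair $g,\lambda$. We take $L=O(\log N)$ in that proposition, large enough that the remainder in (A2) has coefficients at most $\zeta$. Each pair contributes $\log^{O(1)}N$ nonzero entries.

The exact program values and the certificates of Proposition A1 are bounded by $N^{O(1)}$. Scale the unknowns by such bounds and clear denominators. The result is a system (3) of size $G\log^{O(1)}N=O(N^{1+\delta})$.

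If $x'$ solves the original problem, then $\phi_\lambda\le|H^{x'}|^2-1\le0$, because $2\operatorname{Re}(\bar\lambda\Delta)-|\lambda|^2\le|\Delta|^2$. Hence $p_{g\lambda}\ge0$ on $[-1,1]$, and Proposition A1(ii) shows that the linear system is feasible. A report of infeasibility for the linear system is therefore valid for the original problem.

Conversely, take a $\zeta$-solution, truncated to $O(\log N)$ bits with additional violation at most $\zeta$. Its program variables are within $N^{O(1)}\zeta$ of their exact values, with an exponent independent of $c'$. Evaluating item 3 at the points given by Proposition A1(i) shows that the exact polynomials satisfy

$$p_{g\lambda}\ge-\big(N^{O(1)}+L^{O(1)}\big)\zeta\quad\text{on }[-1,1].$$

For sufficiently large $c'$, the right side is at least $-\rho/2$ and $2\zeta\le\rho$. Then $T_{g\lambda}\le3\rho/4$, so (18) holds. This implements Step 1, and Lemma 5.1 completes the proof. □

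*Proof of Theorem 1.1.* By Theorem 3.2, the exponent of (a) is at most that of (c), which is a special case of (b). To solve (b), write (1) as linear inequalities, solve (d) to accuracy $\varepsilon/(n+2)$, and project the coefficients onto their intervals. This changes $\|H\|$ by at most $(n+1)\varepsilon/(n+2)$. By Theorem 5.1, with $\delta$ arbitrarily small, the exponent of (d) is at most that of (a). The last assertion follows from Theorem 4.1. □

To bound the common exponent we use the following result of van den Brand [17]. Consider $\min\{c^Tz: Mz=f,\ z\ge0\}$ in $N$ variables, where $M$ has full row rank and $|z|_1\le\Gamma$ on the nonempty feasible set. In $O(N^{2.38}\log(N/\tau))$ arithmetic operations one can find $z\ge0$ whose objective exceeds the minimum by at most $\tau\Gamma|c|_\infty$ and which satisfies $|Mz-f|_1\le\tau(\Gamma\sum|M_{ij}|+|f|_1)$. Apply this, with slack variables, to minimize the largest violation in (3). It follows that problems (a)–(d) have exponent at most $2.38$ in arithmetic operations.

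## 6. Conclusion

An envelope on the impulse response and one constant bound on the gain suffice to express every system of integer linear inequalities on a cube, with polylogarithmic overhead. For finite impulse responses, logarithmic bit length and inverse polynomial accuracy, the converse holds with an arbitrarily small loss in the exponent. It requires no assumption on local maximizers and no constraint qualification. In that regime, improving the exponent for these design inequalities is the same task as improving it for sparse linear programming.

The results compare problems and do not give an unconditional superlinear lower bound. For designs of unrestricted order, only the hardness direction has been proved.

## References

[1] D. Q. Mayne and E. Polak, "A Quadratically Convergent Algorithm for Solving Infinite Dimensional Inequalities," Memorandum UCB/ERL M80/11, University of California, Berkeley, 1980.

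[2] L. R. Rabiner, "Linear Program Design of Finite Impulse Response (FIR) Digital Filters," IEEE Trans. Audio and Electroacoustics, Vol. 20, 1972.

[3] J. W. Helton and A. Sideris, "Frequency Response Algorithms for $H_\infty$ Optimization with Time Domain Constraints," IEEE Trans. Automatic Control, Vol. 34, 1989.

[4] A. Sideris and H. Rotstein, "Single-Input–Single-Output $H_\infty$ Control with Time Domain Constraints," Automatica, Vol. 29, 1993.

[5] Y. Genin, Y. Hachez, Yu. Nesterov and P. Van Dooren, "Optimization Problems over Positive Pseudopolynomial Matrices," SIAM J. Matrix Anal. Appl., Vol. 25, 2003.

[6] D. Papp and S. Yıldız, "Sum-of-Squares Optimization without Semidefinite Programming," SIAM J. Optimization, Vol. 29, 2019.

[7] S. Jiang, B. Natura and O. Weinstein, "A Faster Interior-Point Method for Sum-of-Squares Optimization," arXiv:2202.08489, 2022.

[8] A. Itai, "Two-Commodity Flow," J. ACM, Vol. 25, 1978.

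[9] M. Ding, R. Kyng and P. Zhang, "Two-Commodity Flow Is Equivalent to Linear Programming under Nearly-Linear Time Reductions," Proc. ICALP, 2022.

[10] J. A. De Loera and S. Onn, "All Linear and Integer Programs Are Slim 3-Way Transportation Programs," SIAM J. Optimization, Vol. 17, 2006.

[11] R. Kyng and P. Zhang, "Hardness Results for Structured Linear Systems," Proc. FOCS, 2017.

[12] A. Waksman, "A Permutation Network," J. ACM, Vol. 15, 1968.

[13] R. J. Vanderbei, "Fast Fourier Optimization: Sparsity Matters," arXiv:1209.0617, 2012.

[14] A. Ben-Tal and A. Nemirovski, "On Polyhedral Approximations of the Second-Order Cone," Math. Operations Research, Vol. 26, 2001.

[15] Y. Bogomolov, S. Fiorini, A. Maksimenko and K. Pashkovich, "Small Extended Formulations for Cyclic Polytopes," Discrete Comput. Geom., Vol. 53, 2015.

[16] D. Adil, R. Kyng, R. Peng and S. Sachdeva, "Iterative Refinement for $\ell_p$-Norm Regression," Proc. SODA, 2019.

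[17] J. van den Brand, "A Deterministic Linear Program Solver in Current Matrix Multiplication Time," Proc. SODA, 2020.

## Appendix

Theorem 5.1 needs a small linear certificate that a polynomial of fixed degree is almost nonnegative on $[-1,1]$. We give an explicit version of the constructions in [14,15], with bounds on the coefficients.

For $L\ge1$, take indeterminates $u_0,v_0,\dots,u_L,v_L,y_+,y_-$. Let the polynomials $F_i$ be

$$u_jv_j,\qquad u_{j+1}-v_{j+1}-2(u_j+v_j)+1\qquad(0\le j<L),\qquad 2y_\pm-1\mp(u_0-v_0). \tag{A1}$$

**Proposition A1.**

*(i) For each $t\in[-1,1]$, the $F_i$ have a common zero in $[0,1]^{2L+4}$ at which $u_0-v_0=t$.*

*(ii) Let $p$ have degree at most $k$ and satisfy $0\le p\le\Gamma$ on $[-1,1]$. Then*

$$p(u_0-v_0)=S+\sum_iW_iF_i+Z, \tag{A2}$$

*where $S$, $W_i$ and $Z$ have degree at most $2k$, and $S$ has nonnegative coefficients. The coefficients of $S$ and $W_i$ are bounded by $C_k\Gamma$, and those of $Z$ by $C_k\Gamma4^{-L}$. The constant $C_k$ depends only on $k$.*

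*Proof.* (i) Put $t_0=t$ and $t_{j+1}=2|t_j|-1$. Let $u_j$ and $v_j$ be the positive and negative parts of $t_j$, and let $y_\pm=(1\pm t)/2$.

(ii) For $a\in[-1,1]$, put $a_0=a$, $a_{j+1}=2|a_j|-1$ and $d_j=u_j-v_j-a_j$. Write $a_j^+$ and $a_j^-$ for the positive and negative parts of $a_j$. Direct expansion gives

$$d_j^2=(u_j+v_j-|a_j|)^2+4a_j^-u_j+4a_j^+v_j-4u_jv_j.$$

Modulo (A1), $u_j+v_j-|a_j|$ equals $d_{j+1}/2$. Summing with weights $4^{-j}$ therefore gives

$$(u_0-v_0-a)^2\equiv\sum_{j<L}4^{1-j}\big(a_j^-u_j+a_j^+v_j\big)+4^{-L}d_L^2. \tag{A3}$$

The multipliers of the $F_i$ in this congruence have degree at most one. Because of the geometric weights, the sum of the moduli of all their coefficients is bounded by an absolute constant.

We may assume $p\ne0$. Its roots in $(-1,1)$ have even multiplicity. Hence $p$ is a positive constant times a product of at most $k$ factors, each either affine and nonnegative on $[-1,1]$ or of the form $(t-a')^2+b^2$. In the latter case, let $a$ be the point of $[-1,1]$ nearest to $a'$. Subtracting $(t-a)^2$ leaves an affine function which is nonnegative on $[-1,1]$. After normalization, $p$ is thus a constant $\kappa>0$ times a product of factors

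$$\beta_0(t-a)^2+\beta_+\frac{1+t}2+\beta_-\frac{1-t}2, \tag{A4}$$

where $a\in[-1,1]$ and the three weights are nonnegative and sum to one.

Some $t\in[-1,1]$ is at distance at least $1/(k+1)$ from $\pm1$ and from all the points $a$. Every factor is at least $1/(2(k+1)^2)$ there, so $\kappa\le(2(k+1)^2)^k\Gamma$.

By (A3) and the last relations in (A1), each factor (A4) has a representation (A2) whose terms have degree at most two. The absolute sums of the coefficients are $O(1)$ for $S$ and the $W_i$ together, and $O(4^{-L})$ for $Z$. Multiply these representations, and then multiply by $\kappa$. The absolute sum of coefficients is submultiplicative, and products of polynomials with nonnegative coefficients have nonnegative coefficients. This gives (A2) with the stated bounds. □
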